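# Autoregressive sampling past the bottleneck of Gaussian diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoising diffusion can follow its ideal trajectory only if a Gaussian denoising problem is tractable at every noise level. Is an obstruction of this kind a property of the target, or of the Gaussian noise? We study this question for the posterior of a $k$-sparse rank-one $n\times n$ matrix observed in noise. Let $v$ be the signal-to-noise ratio of a nonzero row and let $L=\log(n/k)$.

We give a polynomial-time autoregressive sampler whose Kullback–Leibler error vanishes for all $v\le(2-\varepsilon)L$ and all sparsities $\log^2n\le k\ll n$. For polynomially large $k$, we show that just above $2L$ the posterior shatters and the autoregressive conditionals develop an information-computation gap. The drift of the Gaussian diffusion has such a gap much earlier, as soon as $v\gg\sqrt{L\log L}$. The gaps hold unconditionally against low-degree polynomials. When $k$ is a small power of $n$ and $v$ is of order $L$, they hold against all polynomial-time algorithms under the planted clique conjecture.

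## 1 Introduction

### 1.1 Background

Many generative methods produce $x\sim\mu$ by revealing it gradually. A denoising diffusion [SE19, HJA20] reveals it through observations $y_t=tx+B_t$, with $B$ a Brownian motion. In the formulation of [Mon23], this process solves
$$
dy_t=m(y_t,t)\,dt+dB'_t,\qquad m(y,t)=\mathbb E[x\mid y_t=y],\tag{1}
$$
where $B'$ is another Brownian motion. The algorithm runs an Euler scheme for (1), with an efficiently computable drift in place of $m$.

An autoregressive sampler reveals one coordinate at a time. It draws $x_{r+1}$ from an approximation of its law given $x_1,\dots,x_r$. In statistical physics this is called *decimation*. Run in a random order, it is a masked diffusion that unmasks one coordinate per step.

Montanari and Vu [MV25] showed how diffusions can break down when denoising has an *information-computation gap*, meaning that no efficient estimator comes close to the error of $m$. Their example is the law of a sparse rank-one matrix, which can be sampled directly from its latent vector.

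The examples that first suggested this phenomenon are Gibbs measures and Bayesian posteriors, for which no direct sampler is available. Physics calculations [MRS07, GDKZ24] predict that both diffusions and decimation then stop working before the *shattering threshold*, where the target splits into isolated clusters and sampling itself is believed to become hard. Montanari and Vu note that these predictions had not been formalized, and they leave posteriors of low-rank estimation for future work. We ask:

> **Q:** When a posterior has a diffusion bottleneck, can it be removed by changing how $x$ is revealed? How much of the regime below shattering can be recovered in this way?

For the sparse rank-one posterior, we prove that decimation recovers all of it, to leading order. The Gaussian drift is already hard at a vanishing fraction of the same threshold.

### 1.2 Summary of results

Let $x\in\{0,\pm1\}^n$ have independent entries with law $\pi=(1-\rho)\delta_0+\frac\rho2(\delta_1+\delta_{-1})$. Set
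$$
k=\rho n,\qquad L=\log(1/\rho),\qquad \sigma^2=v/k .
$$
We observe a symmetric matrix with zero diagonal and entries
$$
A_{ij}=\sigma^2x_ix_j+\sigma W_{ij},\qquad (W_{ij})_{i<j}\sim_{iid}\mathsf N(0,1).
$$
The target is the posterior
$$
\mu_A(x)=\frac{\pi^{\otimes n}(x)}{Z(A)}\exp\Big\{\sum_{i<j}\Big(A_{ij}x_ix_j-\frac{\sigma^2}2x_i^2x_j^2\Big)\Big\}.\tag{2}
$$
All algorithms receive $A$, and the expectation in (1) is also conditional on $A$.

This is the observation model of [MV25] at their time $kv/2$, with a binomial support size in place of a fixed one. Its information-theoretic threshold is $v=4L$ (see also [BMR20]), and its spectral threshold is $v=1/\rho$. We prove three sets of results.

**1. (Theorem 1)** For $v\le2(1-\varepsilon)L$, a polynomial-time decimation algorithm has expected KL error at most $\rho^{\varepsilon^2/10}$. This bounds the total error over all $n$ coordinates, and it is uniform in $n$.

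**2. (Theorem 2, Corollary 4.2)** For $v\gg\sqrt{L\log L}$, the drift (1) has an information-computation gap on an interval of times.

**3. (Corollary 5.1, Proposition 5.2)** For $(2+\varepsilon)L\le v\le(4-\varepsilon)L$, decimation has a gap too, and the posterior is shattered.

One picture explains the thresholds. In the $(v,t)$ plane, estimating $x$ from $(A,y_t)$ is possible but hard in the region
$$
t<2L<t+v/2 .\tag{3}
$$
This is a wedge with its tip at $(0,2L)$. A Gaussian diffusion moves vertically from $(v,0)$, so it always crosses the wedge.

Revealing a fraction $\theta$ of the coordinates has two effects. It gives Gaussian side information of strength $\theta v$ on the remaining coordinates, and it lowers their interaction to $(1-\theta)v$. Decimation therefore moves along the segment from $(v,0)$ to $(0,v)$, which avoids the wedge when $v<2L$ and enters it when $v>2L$.

The picture concerns errors of order $k$. Most of our work goes into reaching a total error that tends to zero.

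**Roadmap.** Section 2 discusses the scope of the results and earlier work. Sections 3 to 5 contain the formal statements. The proofs are in the appendices.

**Notation.** We write $a_n\ll b_n$ for $a_n/b_n\to0$. Running time counts elementary operations on real numbers. Other conventions are in Appendix A.

## 2 Discussion

**Setting.** The sampler uses the matrix $A$ and the model parameters, in the original coordinates. It needs no latent representation of $\mu_A$. Theorem 1 covers both sparsity regimes of [MV25], namely $k\ll\sqrt n$ and $\sqrt n\ll k\ll n$.

**Limitations.** Our negative results concern the drift and the trajectories of (1). They do not constrain the final output of an arbitrary drift. This is unavoidable, since a drift can simply run another sampler [MV25, Proposition 2.1].

Hardness against all polynomial-time algorithms is proved only when $k$ is a small power of $n$. For larger $k$ it is proved against low-degree polynomials. We do not prove that sampling itself is hard above $2L$, or that Glauber dynamics mixes below it. The polynomial in our running time has a large degree, which we have not optimized.

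**Further related work.** The closest predictions are those of Ghio, Dandi, Krzakala and Zdeborová [GDKZ24]. They computed the phase diagram of (2) at $\rho=0.08$ and found that both methods stop short of shattering, with decimation ahead by about one percent. Our results show that, as $\rho\to0$, this advantage becomes an unbounded factor and any shortfall of decimation is of lower order. Decimation guided by message passing was analyzed in [MRS07].

Rigorous diffusion samplers for mean-field models were developed in [EMS22, Cel24, MW23, HMP24]. Sampling in total variation is now known for the Sherrington–Kirkpatrick (SK) model throughout its high-temperature phase [LSS26, DHMR26, HLY26] and for $\mathbb Z_2$ synchronization [Li26]. These results fix the model as $n$ grows, whereas here the prior degenerates and $v$ diverges. The SK model at high magnetization is treated in [KSTZ26, BER26]. In SK units, our threshold is an inverse temperature of order $\sqrt{L/\rho}$. For recent results on sparse random graphs, see [PS26, Pot27, SAT26].

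Our proofs build on several known ideas: the pinning lemma [Mon08], the cavity derivation of the Thouless–Anderson–Palmer (TAP) equations [TAP77, Tal11], and Gaussian comparison for local TAP convexity [Cel24]. Bounded-error TAP approximations also appear in [HMP24, HLY26]. What we add is a weighted form of these estimates that is uniform in $\rho$ and holds up to $2L$. The lower bounds use the cumulant bound of [SW22] and the Gaussianization of edges from [MW15, BBH18].

## 3 Decimation samples up to the shattering threshold

### 3.1 The algorithm

For real $h,\gamma$, define a law on $\{0,\pm1\}$ by $\pi_{h,\gamma}(s)\propto\pi(s)e^{hs-\gamma s^2/2}$. For $u\in(-1,1)$, let $\psi_\gamma(u)$ be the value of $h$ that gives mean $u$, and write $\pi[u,\gamma]=\pi_{\psi_\gamma(u),\gamma}$.

Suppose the coordinates in $R=\{1,\dots,r\}$ have been drawn, and let $F=[n]\setminus R$. Put
$$
h^0=A_{FR}\,x_R,\qquad \gamma_0=\sigma^2\|x_R\|^2 .
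$$
Let $m^0_i$ be the mean of $\pi_{h_i^0,\gamma_0}$. This first guess ignores the interactions within $F$. To account for them, define for $u\in(-1,1)^F$
$$
\gamma(u)=\gamma_0+\sigma^2\|u\|^2,\qquad h(u)=h^0+A_{FF}u-(v-\gamma(u))u,\qquad G(u)=\psi_{\gamma(u)}(u)-h(u),
$$
with $\psi$ applied entrywise. The equations $G(u)=0$ are the TAP equations of the conditional law. We work in the convex set
$$
\mathcal K=\big\{u:\ \|u-m^0\|_1\le L^{-8}k,\ \ \|u\|_\infty\le1-n^{-6}\big\}.
$$
The Euclidean projection $\Pi$ onto $\mathcal K$ is computed by soft thresholding around $m^0$ and clipping.

**Algorithm 1.** For $r=0,\dots,n-1$:

1. If $k\le\rho^{-\varepsilon^2/8}$, draw $x_{r+1}\sim\pi_{h^0_{r+1},\gamma_0}$ and go to the next $r$.
2. Otherwise, start from $u=\Pi(0)$ and repeat $u\leftarrow\Pi(u-n^{-19}G(u))$ for $n^{21}$ iterations. If $\mathcal K$ is empty, take $u=0$.
3. Draw $x_{r+1}\sim\pi[u_{r+1},\gamma(u)]$.

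Let $Q_A$ be the law of the output.

### 3.2 Main result

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\rho_0>0$ such that the following holds for all $n$, $\rho$ and $v$ with*
$$
\rho\le\rho_0,\qquad k\ge L^2,\qquad 0<v\le2(1-\varepsilon)L .
$$

- **M1.** *The law $Q_A$ can be sampled and evaluated in time polynomial in $n$.*
- **M2.** $\ \mathbb E\,\mathrm{KL}(\mu_A\|Q_A)\le\rho^{\varepsilon^2/10}$.

*In particular, $\mathbb E\,\mathrm{TV}(\mu_A,Q_A)\to0$ whenever $\log^2n\le k\ll n$.*

The proof is in Appendix B and has four steps.

1. A fractional moment bound shows that two conditional samples share few nonzero coordinates in $F$. This is where the constant $2$ enters.
2. A martingale argument bounds the conditional covariances on average over $r$.
3. A cavity computation bounds the TAP residual of the true conditional mean by those covariances.
4. The map $G$ is strongly monotone on $\mathcal K$, so a small residual implies a small error.

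**Remark.** The last step must allow for coordinates with variance of order one, each of which produces a reaction of order $v\gg1$ in the others. The proof cancels this reaction against the Onsager term $(v-\gamma(u))u$ up to $o(1)$.

## 4 Gaussian diffusions meet a hard phase

In Sections 4 and 5 we assume that $\rho\to0$ and $k=n^{a+o(1)}$ for a fixed $a\in(0,1]$. The zero estimator has mean square error $k$.

We say that an estimator has *degree $D$* if its coordinates are polynomials of degree at most $D$ in the entries of $A$. The coefficients may be arbitrary functions of $y_t$ and of independent randomness. We also use the following weak form of the planted clique conjecture.

**Conjecture 4.1.** *Let $K_N\le N^{1/3}$. No polynomial-size family of tests distinguishes $\mathcal G(N,1/2)$ from the same graph with a uniformly planted $K_N$-clique, except with advantage $o(1)$.*

The next theorem makes the wedge (3) precise.

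**Theorem 2.** *Let $0<v\le4L$, $\ 0\le t\le2L$ and $\Delta\gg\sqrt{L\log L}$.*

*(a) If $t+v/2\ge2L+\Delta$, then $\mathbb E\|m(y_t,t)-x\|^2=o(k)$.*

*(b) If $t\le2L-\Delta$, every estimator $\hat x$ of degree $D\le\exp\{a\Delta^2/(200L)\}$ has $\mathbb E\|\hat x-x\|^2\ge(1-o(1))k$.*

*(c) Assume Conjecture 4.1. Suppose that $t\le(2-\varepsilon)L$ and $a<\varepsilon^2/128$ for a fixed $\varepsilon\in(0,1)$. Then for every randomized polynomial-time estimator $\hat x(A,y_t)$ and every $c>0$,*
$$
\mathbb P\big(\|\hat x-x\|^2\le(1-c)k\big)\to0 .
$$

The proof is in Appendix C. When $a<1$ and $\Delta$ is of order $L$, the degree in (b) is a positive power of $n$.

**Corollary 4.2.** *Let $\sqrt{L\log L}\ll v\le4L$ and $t\in[2L-v/3,\,2L-v/6]$. Then the conclusions of (a) and (b) both hold, with $\Delta=v/6$.*

*Assume in addition Conjecture 4.1, $v\ge6\varepsilon L$ and $a<\varepsilon^2/128$. Let $(\hat y_s)$ be an Euler scheme with any polynomial-time drift and polynomially many steps, whose grid contains $t$ and a time $T\ge n$. Then*
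$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat y_t,\hat y_T\mid A),\ \mathrm{Law}(y_t,y_T\mid A)\big)\to1 .
$$

No regularity or optimality of the drift is assumed. For example, take $v=L$ and let $k$ be a small power of $n$. Decimation then samples $\mu_A$ with vanishing total variation error, while under Conjecture 4.1 every such efficient scheme is asymptotically singular to the ideal diffusion.

## 5 Above the threshold

**Corollary 5.1.** *Let $(2+\varepsilon)L\le v\le4L$ with $\varepsilon\in(0,1)$ fixed, and let $r=\lfloor(2-\varepsilon/4)Ln/v\rfloor$. Consider estimating $x_F$ from $(A,x_R)$, and put $k'=\rho|F|$.*

*The Bayes error is $o(k')$. Every polynomial in $A$ of degree at most $\rho^{-c}$, with coefficients depending on $x_R$, has error at least $(1-o(1))k'$, where $c=c(a,\varepsilon)>0$. Under Conjecture 4.1, the same lower bound holds for all polynomial-time estimators if $a<\varepsilon^2/8192$.*

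At the same threshold the target becomes clustered. Let $j(x')$ count the coordinates in the support of $x$ at which $x'$ differs from $x$, and set
$$
\mathcal B=\{x':j(x')<\varepsilon k/16\},\qquad \partial\mathcal B=\{x':\varepsilon k/16\le j(x')\le\varepsilon k/8\}.
$$

**Proposition 5.2.** *If $(2+\varepsilon)L\le v\le(4-\varepsilon)L$, there is $c=c(\varepsilon)>0$ such that, with probability $1-o(1)$,*
$$
\mu_A(\mathcal B)\le e^{-ckL},\qquad \mu_A(\partial\mathcal B)\le e^{-ckL}\mu_A(\mathcal B).
$$

Given $A$, the vector $x$ is itself a sample from $\mu_A$. A typical sample therefore lies in an exponentially small cluster surrounded by an exponential bottleneck. Planting is used in the same way for spin glasses in [EMS23]. Both corollaries and the proposition are proved in Appendix D.

## Appendix A. Notation and standard facts

Inner products are written $u\cdot u'$, and $g$ denotes a standard Gaussian scalar or vector. The constant $C_0$ is absolute, while $C$ and $c$ may depend on $\varepsilon$. All three may change from line to line. We write $X\lesssim Y$ for $X\le CL^CY$, so **this symbol hides powers of $L$**. We always take $\rho$ small enough in terms of $\varepsilon$.

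We use Gaussian concentration and the following facts.

- *Sudakov–Fernique* [Vit00]. If two Gaussian processes have the same means, and the increments of the first have smaller variances, then the first has the smaller expected supremum.
- *Hypercontractivity* [Jan97]. If $H$ lies in the $d$-th Wiener chaos and $p\ge2$, then $\|H\|_p\le p^{d/2}\|H\|_2$. Also $\mathbb E\|\nabla H\|^2=d\,\mathbb EH^2$. By Minkowski's inequality, the $L^p$ norm of $\|\nabla H\|$ is therefore at most $p^{d/2}\sqrt d\,\|H\|_2$.
- If $\ell$ is the density of $\mathsf N(z,I)$ with respect to $\mathsf N(0,I)$, then $\mathbb E\,\ell(g)^{1+\theta}=e^{\theta(1+\theta)\|z\|^2/2}$.
- For $0\le\vartheta\le1$, we have $\mathbb Ee^{\vartheta\|x\|^2}\le e^{k\vartheta+k\vartheta^2}$.

Let $P_\gamma(u)$ be the mass that $\pi[u,\gamma]$ gives to $\{\pm1\}$, and let $V_\gamma(u)=P_\gamma(u)-u^2$ be its variance.

**Lemma A.1.** *We have $\psi_\gamma'=1/V_\gamma$, and*
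$$
|\partial_\gamma\psi|\le\tfrac12,\qquad|\partial_uP|\le1,\qquad-\tfrac12P\le\partial_\gamma P\le0 .
$$
*If $\gamma\ge0$, then $V_\gamma(u)\ge\rho e^{-\gamma/2}(1-|u|)$ and $|\psi_\gamma(u)|\le\frac\gamma2+\log\frac4{\rho(1-|u|)}$.*

*Proof.* Put $\chi=\mathrm{Cov}(s,s^2)=u(1-P)$. Since $|u|\le P$, we have $|\chi|\le P(1-P)\le V$. Differentiation gives $\psi'=1/V$, $\ \partial_\gamma\psi=\chi/(2V)$, $\ \partial_uP=\chi/V$, and $\partial_\gamma P=-\frac12(\mathrm{Var}(s^2)-\chi^2/V)$. This proves the displayed bounds.

For $\gamma\ge0$, we have $V\ge P(1-|u|)$ and $P\ge\rho e^{-\gamma/2}$. If also $h=\psi_\gamma(u)\ge0$, then $1-u=\pi_{h,\gamma}(0)+2\pi_{h,\gamma}(-1)\le4e^{\gamma/2-h}/\rho$. The case $h<0$ is symmetric. ∎

For vectors $u,u'$ with $z=u-u'$, define $J_\gamma(u,u')=z\cdot(\psi_\gamma(u)-\psi_\gamma(u'))$. This is the sum over $i$ of the symmetrized KL divergences between $\pi[u_i,\gamma]$ and $\pi[u_i',\gamma]$. It is symmetric in $u,u'$, and Lemma A.1 gives
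$$
J_\gamma(u,u')\ge\|z\|^2,\qquad J_\gamma(u,u')\ge\sum_i\frac{z_i^2}{P_\gamma(u_i)+|z_i|}.\tag{4}
$$

## Appendix B. Proof of Theorem 1

Claim M1 is clear from Algorithm 1. To prove M2, set
$$
\beta=\varepsilon/2,\qquad b=\beta^2/100,\qquad\delta=\rho^b,\qquad\eta=L^{-8},\qquad\kappa=L^{-2}.
$$
Since $(1+\beta)(1-2\beta)\le1-\beta$, the assumption on $v$ gives
$$
\rho^\beta e^{\beta(1+\beta)v/2}\le\rho^{\beta^2}=\delta^{100}.\tag{5}
$$
All expectations are under the joint law of $(x,A)$, and the algorithm's conditionals are evaluated at the true $x_R$.

### B.1 The very sparse case

Suppose $k\le\rho^{-\varepsilon^2/8}=\delta^{-50}$. Let $Z_r=1-\rho+\rho e^{-\gamma_0/2}\cosh h^0_{r+1}$ be the normalizer at step $r$. Multiplying the conditionals and comparing with (2) gives $\mu_A(x)/Q_A(x)=Z(A)^{-1}\prod_rZ_r$. Since $Z(A)$ is the likelihood ratio of $A$ against pure noise, $\mathbb E\log Z(A)\ge0$.

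Given $x_R$, the variable $Z_r$ is the likelihood ratio of $h^0_{r+1}$ against $\mathsf N(0,\gamma_0)$. Writing $\mathbb E_0$ for expectation under this Gaussian,
$$
\mathbb E[\log Z_r\mid x_R]=\mathbb E_0[Z_r\log Z_r-Z_r+1]\le C\,\mathbb E_0|Z_r-1|^{1+\beta}\le C\rho^{1+\beta}e^{\beta(1+\beta)\gamma_0/2}.
$$
Average over $x_R$, using $v^2/k\le4$ and (5). This gives $\mathbb E\log Z_r\le C\rho^{1+\beta^2}$. The expected KL error is thus at most $Ck\rho^{\beta^2}\le C\rho^{\varepsilon^2/8}$, which proves M2 in this case.

From now on, $k>\delta^{-50}$. Then $\delta\ge k^{-1/50}$ and $1/\rho\le n\le k^C$. In particular, $e^{-c\delta^2k}$ is smaller than any fixed negative power of $n$ once $\rho$ is small.

### B.2 Overlaps and covariances

**Lemma B.1.** *Let $\mathcal H$ be generated by $x_R$ and a fixed subset of the entries of $A$. For $i\in F$, let $P_i=\mathbb P(x_i\ne0\mid\mathcal H)$. Let $x'$ be a conditionally independent copy of $x$, and let $O=\#\{i\in F:x_ix_i'\neq0\}$. Then, for all $\tau>0$,*
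$$
\mathbb EP_i^2\le C\rho^{1+\beta^2},\qquad\mathbb P(P_i>1-\tau)\le25\tau,\qquad\mathbb P(O>\delta k/2)\le e^{-\delta k/2}.
$$

*Proof.* Take $I\subseteq F$ with $|I|=j\le\delta k$, and write $p(s)=\mathbb P(x_I=s\mid\mathcal H)$. We claim that for $s\in\{\pm1\}^I$ and $\theta\in(0,1]$,
$$
\mathbb E\big[(p(s)/p(0))^\theta\mid x_I=s\big]\le\big(e\rho^\theta e^{\theta(1+\theta)v/2}\big)^j.\tag{6}
$$
Condition on $x_R$ and on the observed entries with no index in $I$. These are independent of $x_I$. Let $\Lambda$ be the conditional likelihood ratio of the other observed entries, under $x_I=s$ against $x_I=0$. Then $p(s)/p(0)\le\rho^j\Lambda$, and
$$
\mathbb E[\Lambda^\theta\mid x_I=s]=\mathbb E[\Lambda^{1+\theta}\mid x_I=0].
$$
Now $\Lambda$ is a mixture, over $x_{I^c}$, of Gaussian likelihood ratios whose shifts have squared norm at most $\sigma^2j(j+\|x_{I^c}\|^2)$. Put $\vartheta=\theta(1+\theta)\sigma^2j/2\le v\delta$. By Jensen's inequality, the last expectation is at most $e^{\vartheta j+k\vartheta+k\vartheta^2}$. Since $\vartheta j+k\vartheta^2\le j(v+v^2)\delta\le j$, this proves (6).

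Use $p(s)\le(p(s)/p(0))^\beta$ together with (5) and (6). We get $\mathbb Ep(s)^2\le(\rho/2)^j(e\rho^{\beta^2})^j$, and hence
$$
\mathbb E\Big(\sum_{s\in\{\pm1\}^I}p(s)\Big)^2\le(2e\rho^{1+\beta^2})^j .
$$
Taking $j=1$ gives the first assertion. Taking $j=\lceil\delta k/2\rceil$ and summing over $I$ gives $\mathbb P(O\ge j)\le(4e^2\rho^{\beta^2}/\delta)^j\le e^{-j}$, which is the third.

For the second, take $I=\{i\}$ and assume $\tau\le1/3$. If $p(0)<\tau$, then $p(s)\ge1/3$ for some sign $s$. So (6) with $\theta=1$ gives
$$
\mathbb P(p(0)<\tau)\le3\sum_{s=\pm1}\mathbb P\Big(x_i=s,\ \frac{p(s)}{p(0)}>\frac1{3\tau}\Big)\le9e\tau\rho^2e^v\le25\tau .\qquad∎
$$

Let $\mathcal F_r$ be generated by $(A,x_R)$. From now on, $p_i$ is the law of $x_i$ given $\mathcal F_r$, and $P_i=1-p_i(0)$. We write $m$ and $C_r$ for the conditional mean and covariance of $x_F$. Define
$$
e_r=\frac{\mathbb E\|C_r\|_{\rm F}^2}{k^2}+\frac{\delta^{50}}k\ \ge\ \frac1{k^2}.
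$$

**Lemma B.2.** $\ \sum_{r<n}\rho\,e_r\le C\delta^{50}$.

*Proof.* Consider the martingale $M_r=\mathbb E[x_n\mid\mathcal F_r]$. For $r\le n-2$, Cauchy–Schwarz gives
$$
\mathrm{Cov}(x_n,x_{r+1}\mid\mathcal F_r)^2\le\mathbb E[(M_{r+1}-M_r)^2\mid\mathcal F_r].
$$
Therefore $\sum_{r\le n-2}\mathbb E(C_r)_{r+1,n}^2\le\mathbb EM_{n-1}^2\le C\rho^{1+\beta^2}$ by Lemma B.1. The diagonal entries satisfy $(C_r)_{ii}\le P_i$. By exchangeability of the coordinates in $F$, we get $\sum_r\mathbb E\|C_r\|_{\rm F}^2\le Cn^2\rho^{1+\beta^2}$. Multiplying by $\rho/k^2$ gives $C\delta^{100}$. The second term of $e_r$ contributes $\delta^{50}$. ∎

### B.3 The conditional mean nearly solves the TAP equations

Write $p_i=\pi_{h_i,\gamma_i}$, which defines real numbers $h_i,\gamma_i$ uniquely. Fix an even integer $q\ge2/b+4$, and set
$$
U_i=|h_i-h(m)_i|+|\gamma_i-\gamma(m)|,\qquad\Phi_i=P_iU_i^2+(U_i/\sqrt\delta)^q .
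$$

**Lemma B.3.** *For every $r$ and every $i\in F$, we have $\mathbb E\Phi_i\lesssim\delta^{-1}\rho\,e_r$.*

*Proof.* **Step 1: the cavity measure.** Let $\mathcal G$ be generated by $x_R$ and the entries of $A$ outside row and column $i$. Put $z=x_{F\setminus i}$. Let $\langle\cdot\rangle$ average over independent copies $z,z'$ from its law given $\mathcal G$, with mean $\bar z$ and covariance $\Sigma$. Note that $x_i$ is independent of $(\mathcal G,z)$.

Let $\xi=(A_{ij}/\sigma)_{j\in F\setminus i}=\sigma x_iz+W_i$. For real $s$, define
$$
\ell_s(z)=e^{s\sigma\xi\cdot z-s^2\sigma^2\|z\|^2/2},\qquad\Lambda_s=\langle\ell_s(z)\rangle,\qquad\bar\Lambda_s=\ell_s(\bar z),\qquad D_s=\Lambda_s-\bar\Lambda_s .
$$
Given $\mathcal F_r$ and $x_i=s$, the law of $z$ is $\langle\,\cdot\,\ell_s\rangle/\Lambda_s$. Bayes' rule also gives
$$
h_i=h_i^0+\tfrac12\log(\Lambda_1/\Lambda_{-1}),\qquad\gamma_i=\gamma_0-\log(\Lambda_1\Lambda_{-1}).\tag{7}
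$$
By the law of total covariance, the block of $C_r$ indexed by $F\setminus i$ dominates $p_i(0)\Sigma$. Since $\mathbb E[p_i(0)^2\mid\mathcal G]\ge(1-\rho)^2\ge1/4$, we obtain
$$
\mathbb E\zeta^2\le8e_r,\qquad\text{where }\ \zeta=(\|\Sigma\|_{\rm F}+1)/k .\tag{8}
$$

**Step 2: regularity.** Call a pair $(z,z')$ *bad* if $\max(\|z\|^2,\|z'\|^2)>2k$ or $|z\cdot z'|>\delta k/2$. Put $p=12q$ and $s_0=2\sqrt p$. Call $\mathcal G$ *regular* if
$$
\big\langle e^{s_0^2\sigma^2(\|z\|^2+\|z'\|^2)}\,\mathbf 1_{\rm bad}\big\rangle\le n^{-10}.
$$
By Cauchy–Schwarz, the binomial bound and Lemma B.1, the left side has expectation at most $n^Ce^{-\delta k/4}$. So regularity fails with probability at most $n^Ce^{-\delta k/4}$. Since $U_i\le Cn(1+\max_{j,l}|A_{jl}|)$, the irregular case contributes at most $\rho/k^2$ to $\mathbb E\Phi_i$.

Assume from now on that $\mathcal G$ is regular. The relations $\|\bar z\|^2=\langle z\cdot z'\rangle$ and $\|\Sigma\|_{\rm F}^2\le\langle(z\cdot z')^2\rangle$ give $\|\bar z\|^2\le\delta k$ and $\zeta\le\delta$. Each fixed conditional moment of $\sigma^2\|z\|^2$ is $\lesssim1$.

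Write $\|\cdot\|_{j,\mathcal G}$ for the $L^j$ norm given $\mathcal G$, and $\|\cdot\|_{j,0}$ for the $L^j$ norm when $\xi$ is instead standard Gaussian. Given $\mathcal G$, the density of $\xi$ against the standard Gaussian is $Z=\sum_s\pi(s)\Lambda_s$. Jensen's inequality gives $\|\Lambda_{\pm1}\|_{3/2,0}^{3/2}\le e^{3v/4}+1\le2\rho^{-3/2}$, so $\|Z\|_{3/2,0}\le3$. By Hölder's inequality, every function $X$ of $\xi$ satisfies
$$
\|X\|_{j,\mathcal G}\le3\|X\|_{3j,0}.\tag{9}
$$

**Step 3: replacing $z$ by its mean.** Let $\tilde z=z-\bar z$. The linear term in Taylor's formula averages to zero, so
$$
D_s=\int_0^1(1-\theta)\big\langle\partial_\theta^2\,\ell_s(\bar z+\theta\tilde z)\big\rangle\,d\theta .
$$
For standard Gaussian $\xi$, the product $\ell_s(z)\ell_s(z')$ has mean $e^{s^2\sigma^2z\cdot z'}$. Take $s=s_0$, and put
$$
\alpha=s^2\sigma^2\,\tilde z\cdot\bar z,\qquad\alpha'=s^2\sigma^2\,\tilde z'\cdot\bar z,\qquad\chi=s^2\sigma^2\,\tilde z\cdot\tilde z' .
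$$
With $\varphi=s^2\sigma^2\|\bar z\|^2+\theta\alpha+\theta'\alpha'+\theta\theta'\chi$, we get
$$
\|D_{s_0}\|_{2,0}^2=\iint(1-\theta)(1-\theta')\big\langle\partial_\theta^2\partial_{\theta'}^2e^\varphi\big\rangle\,d\theta\,d\theta' .
$$
The derivative equals $(\chi_1^2\chi_2^2+4\chi\chi_1\chi_2+2\chi^2)e^\varphi$, where $\chi_1=\alpha+\theta'\chi$ and $\chi_2=\alpha'+\theta\chi$.

On pairs that are not bad, $\alpha,\alpha',\chi$ and $\varphi$ are at most $Cv\sqrt\delta\le1$ in absolute value. There the derivative is at most $C(\chi^2+\alpha^2\alpha'^2)$. Bad pairs contribute at most $Cn^4n^{-10}$ by regularity. Finally,
$$
\langle\chi^2\rangle=s^4\sigma^4\|\Sigma\|_{\rm F}^2,\qquad\langle\alpha^2\alpha'^2\rangle=(s^4\sigma^4\,\bar z\cdot\Sigma\bar z)^2\le s^8\sigma^4\|\Sigma\|_{\rm F}^2 .
$$
Hence $\|D_{s_0}\|_{2,0}\lesssim\zeta$.

The Hermite generating function gives $D_s=\sum_ds^dH_d$, where $H_d$ lies in the $d$-th chaos and does not depend on $s$. By orthogonality, $\|H_d\|_{2,0}\lesssim s_0^{-d}\zeta$, uniformly in $d$. By hypercontractivity, for $s=\pm1$ each of $D_s$, $\partial_sD_s$ and $\|\nabla_\xi D_s\|$ then has $\|\cdot\|_{p,0}$ norm $\lesssim\zeta$. The Gaussian moments of $1/\bar\Lambda_{\pm1}$ are bounded because $\sigma\|\bar z\|\le1$. Using Cauchy–Schwarz and (9), we conclude that
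$$
Y:=\sum_{s=\pm1}\frac{|D_s|+|\partial_sD_s|+\|\nabla_\xi D_s\|}{\bar\Lambda_s}\qquad\text{satisfies}\qquad\|Y\|_{2q,\mathcal G}\lesssim\zeta .\tag{10}
$$

**Step 4: a pointwise bound.** Put $\bar h=\sigma\xi\cdot\bar z$ and $\bar\gamma=\sigma^2\|\bar z\|^2$. Define
$$
X=\sigma^2\|z\|^2+\gamma_0-v,\qquad N=\mathbb E[x_iX\mid\mathcal F_r],\qquad B=1+|\bar h|+\mathbb E\big[\sigma|W_i\cdot z|+\sigma^2\|x_F\|^2\mid\mathcal F_r\big].
$$
By Step 2, $\|B\|_{2q,\mathcal G}\lesssim1$. We claim that
$$
U_i\lesssim BY+\sigma^2+|N|.\tag{11}
$$
Jensen's inequality gives $\Lambda_{\pm1}/\bar\Lambda_{\pm1}\ge e^{-2v}$, so $|\log(\Lambda_{\pm1}/\bar\Lambda_{\pm1})|\le(2+4v)Y$. By (7),
$$
|h_i-h_i^0-\bar h|+|\gamma_i-\gamma_0-\bar\gamma|\lesssim Y .
$$
It remains to bound $E_1=h(m)_i-h_i^0-\bar h$ and $E_2=\gamma(m)-\gamma_0-\bar\gamma$.

The definitions give $h(m)_i-h_i^0=N+\mathbb E[\sigma W_i\cdot z\mid\mathcal F_r]+\sigma^2\|m\|^2m_i$. Hence $|E_1|+|E_2|\le|N|+2B$, which proves (11) when $Y>1/2$.

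Suppose $Y\le1/2$, so that $\Lambda_{\pm1}\ge\bar\Lambda_{\pm1}/2$. Let $z^+=m_{F\setminus i}$. We have
$$
z^+-\bar z=\sum_{s=\pm1}p_i(s)\frac{\langle\tilde z\ell_s\rangle}{\Lambda_s},\qquad s\sigma\langle\tilde z\ell_s\rangle=\nabla_\xi D_s-s\sigma\bar zD_s .
$$
Thus $\sigma\|z^+-\bar z\|\le2Y$, and so $|E_2|\le\sigma^2+6Y$.

Next, the identity $\sigma(\xi\cdot z)\ell_s=\partial_s\ell_s+s\sigma^2\|z\|^2\ell_s$ gives
$$
\sigma\xi\cdot z^+=\sum_{s\in\{0,\pm1\}}p_i(s)\frac{\partial_s\Lambda_s}{\Lambda_s}+(v-\gamma_0)m_i+N .
$$
Moreover,
$$
\frac{\partial_s\Lambda_s}{\Lambda_s}=\bar h-s\bar\gamma+\frac{\partial_sD_s-(\bar h-s\bar\gamma)D_s}{\Lambda_s}.
$$
The last fraction vanishes at $s=0$ and is at most $2BY$ in absolute value at $s=\pm1$. Since $h(m)_i=h_i^0+\sigma\xi\cdot z^+-(v-\gamma(m))m_i$, we obtain $|E_1-E_2m_i-N|\le2BY$. This proves (11).

**Step 5: moments.** By (10), $\|BY+\sigma^2\|_{q,\mathcal G}\lesssim\zeta$. Recall that $\mathbb E[P_i\mid\mathcal G]=\rho$ and $\zeta\le\delta$. Hölder's inequality gives
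$$
\mathbb E\Big[P_i(BY+\sigma^2)^2+\Big(\frac{BY+\sigma^2}{\sqrt\delta}\Big)^q\ \Big|\ \mathcal G\Big]\lesssim(\rho^{1-2/q}+\delta^{q/2-2})\zeta^2\le2\delta^{-1}\rho\,\zeta^2 .
$$
By (8), this has the required expectation.

For the term $N$, note that $X=\sigma^2(\|x_{[n]\setminus i}\|^2-k)$, so $\|X\|_q\lesssim k^{-1/2}$. Also $N^2\le P_i\,\mathbb E[X^2\mid\mathcal F_r]$. Lemma B.1 gives
$$
\mathbb E[P_iN^2]\le(\mathbb EP_i^2)^{1-2/q}\|X\|_q^2\lesssim\rho^{1+\beta^2-2b}/k\le\rho\,e_r .
$$
Finally, $\mathbb E|N/\sqrt\delta|^q\lesssim(k\delta)^{-q/2}\le\rho/k^2$, because $(k\delta)^3\ge k^2$ and $k\delta\ge\delta^{-49}$. ∎

### B.4 Random matrix estimates

Let $w_i=P_{\gamma_0}(m_i^0)$. Then $w_i=\mathbb P(x_i\ne0\mid x_R,A_{FR})$ and $|m_i^0|\le w_i$. All sums below run over $F$.

**Lemma B.4.** *For each $r$, the following hold together with probability at least $1-n^{-4}$.*

*(E1) We have $\|x\|^2\le2k$, $\ \sum P_i\le2k$, $\ \|x_R\|^2+\sum w_i\le(1+\delta)k$ and $\|A\|_{\rm op}\le n$. Each of $\sum P_i^2$, $\sum w_i^2$ and $\sum w_ix_i^2$ is at most $\delta k$. Every $P_i$ and $w_i$ is at most $1-n^{-6}$.*

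*(E2) For $\lambda\in\{\delta,1\}$, we have $|u\cdot A_{FF}u'|\le C_0L\sqrt\lambda\,k$ for all $u,u'$ in*
$$
\mathcal U_\lambda=\{u:\|u\|_1\le10k,\ \|u\|^2\le10\lambda k\}.
$$

*(E3) For every $z\in\mathbb R^F$ and every $d\in(0,1]^F$ with $\sum(d_i-w_i)_+\le\eta k$,*
$$
z\cdot A_{FF}z\le(1-\kappa)\sum\frac{z_i^2}{d_i}+\Big(v-\gamma_0-\frac14\Big)\|z\|^2 .
$$

*Proof.* The last assertion of (E1) fails with probability at most $50n^{-5}$, by Lemma B.1. Every other failure probability below is at most $n^Ce^{-c\delta^2k}$.

*(E1).* Given $x_R$, the $w_i$ are independent, lie in $[0,1]$ and have mean $\rho$. The bounds on $\|x\|^2$ and $\|x_R\|^2+\sum w_i$ follow from Bernstein's inequality, and the bound on $\|A\|_{\rm op}$ is standard.

The remaining four sums are conditional expectations of $\|x_F\|^2$ or of an overlap $O$ from Lemma B.1. For $\sum w_ix_i^2$, we condition on $x$ as well. These variables are at most $n$, and they exceed $3k/2$ and $\delta k/2$ respectively with probability at most $e^{-c\delta k}$. Apply Markov's inequality to the conditional probabilities of these events.

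*(E2).* Put $\varrho^2=10\lambda k$. For $u\in\mathcal U_\lambda$,
$$
g\cdot u\le10k\sqrt{2L}+\varrho\,\big\|(|g|-\sqrt{2L})_+\big\| .
$$
Since $\mathbb E(|g_1|-\sqrt{2L})_+^2\le\rho$, the Gaussian width of $\mathcal U_\lambda$ is at most $C_0k\sqrt L$. By Sudakov–Fernique, comparing $u\cdot Wu'$ with $2\varrho(g\cdot u+g'\cdot u')$,
$$
\mathbb E\sup\sigma\,u\cdot Wu'\le C_0L\sqrt\lambda\,k .
$$
The supremum is $\sqrt2\sigma\varrho^2$-Lipschitz in $W$, so it exceeds its mean by $L\sqrt\lambda k$ with probability at most $e^{-ck}$. The signal part of $A$ contributes at most $\sigma^2(\|x\|^2+1)\varrho^2\le C_0L\lambda k$.

*(E3).* Condition on $(x,A_{FR})$ satisfying the bounds on $w$ in (E1). Take $\|z\|=1$. By Cauchy–Schwarz, the signal part is at most
$$
\sigma^2(x_F\cdot z)^2\le v(\delta+\eta)\sum z_i^2/d_i\le\kappa\sum z_i^2/d_i .
$$
Add independent $\mathsf N(0,2)$ diagonal entries to $W_{FF}$, and call the result $\tilde W$. Except with probability $2ne^{-ck/v}$, this changes $\sigma z\cdot W_{FF}z$ by at most $1/20$. It suffices to show that
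$$
S:=\sup_{z,d}\Big\{\sigma z\cdot\tilde Wz-(1-2\kappa)\sum z_i^2/d_i\Big\}\le v-\gamma_0-0.3 .
$$
On the unit sphere, the increments of $z\cdot\tilde Wz$ have variance $4(1-(z\cdot z')^2)\le4\|z-z'\|^2$. So Sudakov–Fernique lets us replace this process by $2g\cdot z$. Add and subtract $\frac12\|z\|^2=\frac12$, and then maximize over all $z\in\mathbb R^F$. This gives
$$
\mathbb ES\le-\frac12+\sigma^2\,\mathbb E\sup_d\sum\frac{g_i^2d_i}{1-2\kappa-d_i/2}.
$$
Let $f_i=(d_i-w_i)_+\in[0,1]$. Using $1/(1-\tau)\le1+3\tau$ for $0\le\tau\le2/3$, and $d_i^2\le2w_i^2+2f_i$, we get
$$
\frac{d_i}{1-2\kappa-d_i/2}\le(1+6\kappa)w_i+3w_i^2+5f_i .
$$
Uniformly in $d$, we have $\sum g_i^2f_i\le8L\eta k+\sum g_i^2\mathbf 1\{g_i^2>8L\}$. The last sum has mean at most $3\rho k$. Therefore
$$
\mathbb ES\le-\tfrac12+(1+6\kappa)(v-\gamma_0+v\delta)+3v\delta+5v(8L\eta+3\rho)\le v-\gamma_0-0.4 .
$$
Since $S$ is $2\sigma$-Lipschitz, it exceeds its mean by $0.1$ with probability at most $e^{-ck/v}$. ∎

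### B.5 Stability of the TAP equations

**Lemma B.5.** *On the event of Lemma B.4, the final iterate $u$ of Algorithm 1 satisfies*
$$
\sum_{i\in F}\mathrm{KL}\big(p_i\,\|\,\pi[u_i,\gamma(u)]\big)\lesssim\delta^{-1/2}\Phi+|F|n^{-3},\qquad\text{where }\ \Phi=\sum_{i\in F}\Phi_i .
$$

*Proof.* **Step 1: monotonicity.** By (E1), $m^0\in\mathcal K$. Every $u\in\mathcal K$ has $\|u\|^2\le2\delta k+4\eta k\le5\eta k$, and $\|m\|^2\le\delta k$. So $\gamma(u)$ and $\gamma(m)$ lie in $\Gamma=[\gamma_0,\gamma_0+1/4]\subseteq[0,2L]$.

Take $u,u'\in\mathcal K$, and put $z=u-u'$, $\ \gamma=\gamma(u')$ and $J=J_\gamma(u,u')$. Let $G_\gamma$ be the map $G$ with $\gamma(\cdot)$ frozen at $\gamma$. Its Jacobian at $\bar u\in\mathcal K$ is
$$
\mathrm{diag}(1/d_i)-A_{FF}+(v-\gamma)I,\qquad d_i=V_\gamma(\bar u_i)\le w_i+|\bar u_i-m_i^0|,
$$
where the inequality comes from Lemma A.1. Integrating (E3) along the segment from $u'$ to $u$ gives $z\cdot(G_\gamma(u)-G_\gamma(u'))\ge\kappa J$.

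Since $\sum d_i\le3k$, Cauchy–Schwarz gives $\|z\|_1^2\le3kJ$. By Lemma A.1 and (4),
$$
|z\cdot(G(u)-G_\gamma(u))|\le\tfrac32|\gamma(u)-\gamma|\,\|z\|_1\le3\sigma^2\sqrt{5\eta k}\,\|z\|\|z\|_1\le3v\sqrt{15\eta}\,J\le\tfrac\kappa2J .
$$
Hence
$$
(u-u')\cdot(G(u)-G(u'))\ge\tfrac\kappa2J_{\gamma(u')}(u,u')\ge n^{-1}\|u-u'\|^2 .\tag{12}
$$
By Lemma A.1, $1/d_i\le n^6\rho^{-2}\le n^8$, so $G$ is $n^9$-Lipschitz on $\mathcal K$. Each iteration therefore contracts squared distances by a factor $1-n^{-20}$. The final iterate is within $2\sqrt n\,e^{-n/2}$ of the fixed point $\hat m$, which satisfies
$$
G(\hat m)\cdot(u'-\hat m)\ge0\qquad\text{for all }u'\in\mathcal K.\tag{13}
$$
The logarithms of the weights of $\pi[u_i,\gamma(u)]$ are $n^{C_0}$-Lipschitz on $\mathcal K$. So we may replace the final iterate by $\hat m$, at a cost of $n^{-3}$ per coordinate. Write $\hat\gamma=\gamma(\hat m)$.

**Step 2: using the residual.** We claim that for all $\gamma\in\Gamma$ and $u\in(-1,1)^F$,
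$$
|G(m)\cdot(m-u)|\le\tfrac\kappa4J_\gamma(m,u)+\tfrac8\kappa\Phi .\tag{14}
$$
Since $h_i=\psi_{\gamma_i}(m_i)$, Lemma A.1 gives $|G(m)_i|\le U_i$. Put $z=m-u$, $\ \bar P_i=P_\gamma(m_i)$ and $T_i=z_i^2/(\bar P_i+|z_i|)$. There are three cases.

- If $U_i>\sqrt\delta$, then $U_i|z_i|\le2U_i\le2\Phi_i$.
- If $U_i\le\sqrt\delta$ and $|z_i|\ge\bar P_i$, then $U_i|z_i|\le2\sqrt\delta\,T_i\le\frac\kappa4T_i$.
- If $U_i\le\sqrt\delta$ and $|z_i|<\bar P_i$, then $|\gamma-\gamma_i|\le1$, so $\bar P_i\le2P_i$. Young's inequality gives $U_i|z_i|\le\frac\kappa4T_i+\frac4\kappa P_iU_i^2$.

Summing over $i$ and using (4) proves (14).

**Step 3: locating $m$.** Since $h^0=\psi_{\gamma_0}(m^0)$, we can write
$$
G(u)=\psi_{\gamma(u)}(u)-\psi_{\gamma_0}(m^0)-A_{FF}u+(v-\gamma(u))u .\tag{15}
$$
Both $m$ and $z=m-m^0$ lie in $\mathcal U_\delta$, with $\|z\|_1\le4k$. Also $\gamma(m)-\gamma_0\le v\delta$. So (15) and (E2) give
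$$
J_{\gamma_0}(m,m^0)\le G(m)\cdot z+C_0L\sqrt\delta\,k .
$$
By (14), the left side is $\lesssim\Phi+\sqrt\delta k$. By (4) and Cauchy–Schwarz, it is at least $\|z\|_1^2/(6k)$. If $\Phi\le\sqrt\delta k$, we get $\|z\|_1\lesssim\delta^{1/4}k$, and therefore $m\in\mathcal K$.

**Step 4: the distance from $m$ to $\hat m$.** We claim that
$$
J:=J_{\hat\gamma}(m,\hat m)\lesssim\delta^{-1/2}\Phi .\tag{16}
$$
If $\Phi\le\sqrt\delta k$, then $m\in\mathcal K$, and (12) and (13) give $\frac\kappa2J\le G(m)\cdot(m-\hat m)$. By (14), $J\lesssim\Phi$.

Otherwise it suffices to prove $J\lesssim\Phi+k$. For $u,u'\in\{m,m^0,\hat m\}$, equation (15) and (E2) with $\lambda=1$ give
$$
\big|(u-u')\cdot(G(u)-G(u'))-J_{\hat\gamma}(u,u')\big|\le C_0Lk,\qquad|G(m^0)\cdot(u-u')|\le C_0Lk .\tag{17}
$$
In particular, $G(\hat m)\cdot(\hat m-m^0)\ge-C_0Lk$. Apply (13) at the point $m^0+\frac\eta4(m-m^0)$, which lies in $\mathcal K$. This gives $G(\hat m)\cdot(m-\hat m)\ge-C_0Lk/\eta$. Now (17) and (14) give $J\lesssim\Phi+k$, and (16) follows.

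**Step 5: from means to laws.** The log-ratio of $\pi[m_i,\hat\gamma]$ and $\pi[\hat m_i,\hat\gamma]$ is affine in $s$, and $p_i$ has mean $m_i$. Hence
$$
\mathrm{KL}(p_i\|\pi[\hat m_i,\hat\gamma])=\mathrm{KL}(p_i\|\pi[m_i,\hat\gamma])+\mathrm{KL}(\pi[m_i,\hat\gamma]\,\|\,\pi[\hat m_i,\hat\gamma]).
$$
The second terms sum to at most $J$. The first term is at most its symmetrization, which equals $\frac12|\gamma_i-\hat\gamma|\,|P_i-P_{\hat\gamma}(m_i)|$.

If $U_i>\sqrt\delta$, this is at most $(U_i+1)/2\le\Phi_i$. Otherwise Lemma A.1 bounds it by
$$
\tfrac12P_i(\gamma_i-\hat\gamma)^2\le\Phi_i+P_i(\gamma(m)-\hat\gamma)^2 .
$$
Finally, $\sum P_i\le2k$ and $(\gamma(m)-\hat\gamma)^2\le\sigma^4\|m+\hat m\|^2J\lesssim J/k$. The lemma follows from (16). ∎

### B.6 Conclusion

Apply the chain rule for KL divergence. At step $r$, the law of $(x,A)$ is invariant under permutations of $F$, and the computation of $u$ is equivariant. So the expected error at coordinate $r+1$ equals the expected average error over $F$.

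Outside the event of Lemma B.4, we still have $\|u\|_\infty\le1-n^{-6}$ and $0\le\gamma(u)\le n$. By Lemma A.1, each coordinate then has KL error at most $Cn$. Combining Lemmas B.2 to B.5,
$$
\mathbb E\,\mathrm{KL}(\mu_A\|Q_A)\lesssim\sum_{r<n}\big(\delta^{-3/2}\rho\,e_r+n^{-3}\big)\lesssim\delta^{48}=\rho^{0.12\,\varepsilon^2}.
$$
For small $\rho$, the hidden factor $CL^C$ is at most $\rho^{-0.02\,\varepsilon^2}$. This proves M2. ∎

## Appendix C. Proof of Theorem 2

### C.1 The Bayes error

Let $S$ be the support of $x$. For a configuration $x'$, let $n_0$ count the $i\in S$ with $x'_i=0$, and let $n_1$ count those with $x_i'=-x_i$. Thus $j(x')=n_0+n_1$. Let $\mu$ be the posterior given $(A,y_t)$, and let $M(n_0,n_1)$ be its mass on the configurations with these counts.

**Lemma C.1.** *If $v\le4L$ and $t\le2L$, then with probability $1-o(1)$, for all $n_0,n_1$ and $j=n_0+n_1$,*
$$
\log\frac{M(n_0,n_1)}{\mu(x)}\le n_0\Big(L-\frac t2\Big)-2tn_1-\frac v2\max\Big\{\frac{n_0}2,\ j\Big(1-\frac jk\Big)\Big\}+C_0k\sqrt L .
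$$

*Proof.* Write $y_t=tx+\sqrt t\,g$, $\ d_i=x_i'-x_i$ and $d_{il}=x_i'x_l'-x_ix_l$. Then
$$
\frac{\mu(x')}{\mu(x)}=\frac{\pi^{\otimes n}(x')}{\pi^{\otimes n}(x)}\prod_{i<l}e^{\sigma W_{il}d_{il}-\sigma^2d_{il}^2/2}\prod_ie^{\sqrt t\,g_id_i-td_i^2/2}.
$$
Condition on $(x,W_{SS},g_S)$. With probability $1-o(1)$, we have $||S|-k|\le k/L$, $\ \|W_{SS}\|_{\rm op}\le3\sqrt k$ and $\|g_S\|\le2\sqrt k$. We bound the factors in turn.

- Each exponential factor with an index outside $S$ has conditional mean one. The prior ratios outside $S$ sum to at most $(1-\rho)^{-n}\le e^{2k}$.
- There are $3^{|S|}$ choices of $x'_S$, each with prior ratio at most $(2/\rho)^{n_0}$.
- The noise terms inside $S$ total at most $C_0k\sqrt L$, for every $x'_S$.
- We have $\sum_{i\in S}d_i^2=n_0+4n_1$. The number of pairs in $S$ with $d_{il}\ne0$ is at least $n_0(|S|-1)/2$, and also at least $j(|S|-j)$.

Replacing $|S|$ and $|S|-1$ by $k$ in these counts changes the exponent by $O(k)$. This proves the bound for the conditional expectation of $M/\mu(x)$. Markov's inequality with a factor $e^k$, and a union bound over $(n_0,n_1)$, finish the proof. ∎

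*Proof of (a).* The assumptions give $L-t/2-v/4\le-\Delta/2$ and $t\ge\Delta$. By Lemma C.1, $M(n_0,n_1)\le e^{-j\Delta/2+C_0k\sqrt L}$ with high probability. So a posterior sample $x'$ has $j(x')\le4C_0k\sqrt L/\Delta=o(k)$ with probability $1-o(1)$. Since $j(x')\le|S|$ and $\mathbb E|S|^2=O(k^2)$, we get $\mathbb Ej(x')=o(k)$. The Bayes error equals $\mathbb E(\|x\|^2-x\cdot x')\le2\,\mathbb Ej(x')$. ∎

### C.2 Low-degree estimators

We use the following bound of Schramm and Wein [SW22, Theorem 2.2]. Let $Y=X+g$, where $g$ is independent of the pair $(x_1,X)$. Then every polynomial $f$ of degree at most $D$ satisfies
$$
\mathbb E(f(Y)-x_1)^2\ge\mathbb Ex_1^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!\,.
$$
Here $\kappa_\alpha$ is the joint cumulant of $x_1$ and $\alpha_e$ copies of each coordinate $X_e$.

*Proof of (b).* Condition on $y=y_t$ and on any extra randomness. The $x_i$ remain independent. In this proof, put $w_i=\mathbb P(x_i\ne0\mid y)$ and $\omega=\mathbb Ew_1^2/\rho=\mathbb E[w_1\mid x_1=1]$.

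Bayes' rule gives $w_i\le\rho(e^{y_i-t/2}+e^{-y_i-t/2})$. Using $w_i\le w_i^\theta$ with $\theta=\Delta/(4L)$,
$$
\omega\le2\rho^\theta e^{\theta(1+\theta)t/2}\le2e^{-\Delta^2/(16L)}.
$$
Apply the cumulant bound with $X_{il}=\sigma x_ix_l$, and view $\alpha$ as a multigraph with $d$ edges. Let $V$ be its vertex set together with vertex $1$. By independence, $\kappa_\alpha=0$ unless $\alpha$ connects $V$, in which case $|V|\le d+1$.

In the partition formula for $\kappa_\alpha$, each product of moments is at most $\sigma^d\prod_{i\in V}w_i$ in absolute value. The absolute values of the coefficients sum to at most $(d+1)^{d+1}$. There are at most $n^j(d+1)^{2d}$ relevant multigraphs with $|V|=j+1$. Averaging over $y$,
$$
\mathbb E\sum_{|\alpha|\le D}\kappa_\alpha^2\le\rho\omega\sum_{d\le D}(d+1)^{4d+2}\sigma^{2d}\sum_{j\le d}(k\omega)^j\le\rho\omega\sum_{d\ge0}\big[(D+1)^7\max(\sigma^2,v\omega)\big]^d .
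$$
For large $n$ we have $\sigma^2\le n^{-a/2}$. Since $\sqrt{L\log L}\ll\Delta\le2L$, both $\sigma^2$ and $v\omega$ are at most $e^{-a\Delta^2/(17L)}$. The bracket therefore tends to zero. Summing over coordinates, the error is at least $(1-2\omega)k=(1-o(1))k$. ∎

### C.3 Reduction from planted clique

*Proof of (c).* We may assume $t=(2-\varepsilon)L$, since earlier observations can be simulated from later ones. Set
$$
N=\lceil n^{\varepsilon/4}\rceil,\qquad K=\lceil k^2\rceil\le N^{1/3},\qquad\bar\rho=\rho N/K,\qquad\tau=2\sqrt{a\log n}.
$$
Let $\phi$ be the standard normal density. Let $\nu$ be the density of $\sqrt t+g$ conditioned on $g\le\tau$, and let $\nu_\pm$ be its symmetrization. Since $\sqrt{8a}<\varepsilon/4$,
$$
\bar\rho\,\nu_\pm\le\frac{2N}{nk}\,e^{t/2+\tau\sqrt t}\,\phi\le\frac4k\,n^{\sqrt{8a}-\varepsilon/4}\,\phi=o(1)\,\phi .
$$
So there is a probability density $\nu_0$ with $(1-\rho)\phi=(\bar\rho-\rho)\nu_\pm+(1-\bar\rho)\nu_0$.

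Given a graph on $N$ vertices, we build $(A,y_t)$ as follows. The required distributions can be sampled by rejection.

1. Declare each $i\in[n]$ *active* independently with probability $\bar\rho$. With high probability there are at most $2N/k$ active sites, and we stop otherwise. Assign them distinct uniformly random vertices and independent uniform signs $s_i$.
2. For active $i$, set $y_i=s_i\sqrt t\,z_i$ with $z_i\sim\nu$. For the other sites, set $y_i=\sqrt t\,z_i$ with $z_i\sim\nu_0$.
3. For two active sites, set $A_{il}=\sigma s_is_lz_{il}$. If their vertices are adjacent, draw $z_{il}\sim\mathsf N(\sigma,1)$. Otherwise draw it from the density proportional to $(2\phi(z)-\phi(z-\sigma))_+$.
4. Draw all other off-diagonal entries from $\mathsf N(0,\sigma^2)$, symmetrically.

Suppose the graph has a planted $K$-clique. Put $x_i=s_i$ if $i$ is active and its vertex is in the clique, and $x_i=0$ otherwise. The law of $(x,A,y_t)$ differs from our model in only three ways.

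- The clique indicators are sampled without replacement. By [DF80], $j$ draws from a two-color urn of size $N$ are within total variation $O(j/N)$ of independent draws. Here the error is $O(1/k)$.
- The law $\nu$ is truncated. This costs at most $k\,\mathbb P(g>\tau)\le kn^{-2a}$.
- For a fair edge, $z_{il}$ is within total variation $\int(\phi(z-\sigma)-2\phi(z))_+\,dz\le e^{-1/(10\sigma^2)}$ of a standard normal. There are at most $n^2$ such entries.

The total error is $o(1)$.

Suppose now that $\|\hat x-x\|^2\le(1-c)k$ with probability bounded away from zero along a subsequence. We may also assume $(1-c/2)k\le|S|\le2k$. Then $\hat x\cdot x\ge ck/4$ and $\|\hat x\|^2\le6k$.

Let $I=\{i:|\hat x_i|\ge c/16\}$, so that $|I|\le1536k/c^2$. The coordinates outside $I$ contribute at most $ck/8$ to $\hat x\cdot x$. By Cauchy–Schwarz, $|I\cap S|\ge c^2k/384$.

A random subset of $I$ of size $\lceil3\log_2N\rceil$ therefore lies in $S$ with inverse-polynomial probability. Try polynomially many such subsets, and accept if one consists of active sites whose vertices form a clique. This test accepts the planted graph with probability bounded away from zero. It accepts $\mathcal G(N,1/2)$ with probability $o(1)$, because with high probability that graph has no clique of this size. This contradicts Conjecture 4.1. ∎

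## Appendix D. Proofs of the remaining results

### D.1 Proof of Corollary 4.2

The first assertion follows from $t\le2L-v/6$ and $t+v/2\ge2L+v/6$.

For the second, let $\mathcal E$ be the set of triples $(A,y,y')$ with $\|y'/T-m(y,t)\|^2\le k/16$. We have $\mathbb E\|y_T/T-x\|^2=n/T\le1$. By Theorem 2(a), $(A,y_t,y_T)\in\mathcal E$ with probability $1-o(1)$.

Let $f(A,y)$ be the probability that the Euler scheme, started from $y$ at time $t$, produces a triple in $\mathcal E$. Starting it from the true $y_t$ and returning $\hat y_T/T$ gives a polynomial-time estimator. Its squared error is at most $k/4$ with probability at least $\mathbb Ef(A,y_t)-o(1)$. By Theorem 2(c), $\bar f:=\mathbb Ef(A,y_t)\to0$.

The set $\mathcal E\cap\{f\le\bar f^{1/2}\}$ thus has probability $1-o(1)$ under the ideal process, and at most $\bar f^{1/2}$ under the Euler scheme. ∎

### D.2 Proof of Corollary 5.1

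Condition on $x_R$. The vector $h^0=\gamma_0x_F+\sqrt{\gamma_0}\,g$ is a sufficient statistic for $x_F$ among the entries of $A$ outside $F\times F$. Those entries can be simulated efficiently from $(x_R,h^0)$ by Gaussian conditioning. The estimation problem is therefore that of Theorem 2 on $|F|$ coordinates, with parameters $t'=\gamma_0$ and $v'=\sigma^2k'\ge5\varepsilon L/4$.

With probability $1-o(1)$, we have $(2-3\varepsilon/8)L\le\gamma_0\le(2-\varepsilon/8)L$. Then $t'+v'/2\ge(2+\varepsilon/4)L$. Apply Theorem 2 with $\Delta=\varepsilon L/8$, and with $\varepsilon/8$ in place of $\varepsilon$ in part (c). The theorem holds along arbitrary parameter sequences, so its conclusions are uniform over these $x_R$. For the remaining $x_R$, the conditional Bayes error is at most $k'$. ∎

### D.3 Proof of Proposition 5.2

Apply Lemma C.1 with $t=0$. For $j\le\varepsilon k/8$,
$$
n_0L-\frac v2\,j\Big(1-\frac jk\Big)\le jL\Big[1-\Big(1+\frac\varepsilon2\Big)\Big(1-\frac\varepsilon8\Big)\Big]\le-\frac{\varepsilon jL}4 .
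$$
Summing over $(n_0,n_1)$ gives
$$
\mu_A(x)\le\mu_A(\mathcal B)\le\mu_A(x)\,e^{C_0k\sqrt L},\qquad\mu_A(\partial\mathcal B)\le\mu_A(x)\,e^{-\varepsilon^2kL/64+C_0k\sqrt L}.
$$
Since $Z(A)$ is a likelihood ratio, $\mathbb P(Z(A)<e^{-k})\le e^{-k}$. Outside this event, equation (2) and the bounds on $|S|$ and $W_{SS}$ from Lemma C.1 give
$$
\log\mu_A(x)\le-kL+\frac{vk}4+C_0k\sqrt L\le-\frac{\varepsilon kL}4+C_0k\sqrt L .
$$
Both assertions follow, since $L\to\infty$. ∎
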